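\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\eps{\epsilon}
\def\Re{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cO{\mathcal{O}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\gap}{gap}
\newcommand{\front}{{\tt DFMOfront}}
\newcommand{\strong}{{\tt DFMOstrong}}
\newcommand{\dmax}{{\tt DFMOmax}}

\title{Derivative-free reconstruction of the whole Pareto front\\ with single-objective iteration complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative-free \emph{a posteriori} methods for problems with $q$ objectives update a list of non-dominated points. Their known complexity bounds are of order $\eps^{-2q}$. These bounds also assume that the search directions always include a good common descent direction, which is generally false for fixed directions. We give a linesearch method, \front, that needs no such assumption and whose iteration bounds have the exponents of single-objective direct search. It uses only dominance tests and can search along the coordinate directions of $\Re^n$. For convex objectives, after $k$ iterations every point of the Pareto front is dominated by a point of the list up to an error $\cO(n\log q/k)$. For strongly convex objectives the convergence is linear. For nonconvex objectives, the $\eps$-critical points of the list carry a fraction at least $1-\eta$ of its hypervolume in all but $\cO(nq^2\log q\,\eta^{-2}\eps^{-2})$ iterations. The same analysis gives guarantees without the assumption for the algorithm \dmax\ of Liuzzi and Lucidi, with a sharp trade-off between criticality and resolution.
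\end{abstract}

\section{Introduction}

This paper deals with the problem
\begin{equation}\label{prob}
\min_{x\in\Re^n}\ F(x)=(f_1(x),\dots,f_q(x))^\top,\qquad q\ge2,
\end{equation}
where the functions $f_i$ are smooth but only their values can be computed. The aim is to approximate the Pareto front as a whole, so that a solution can be chosen \emph{a posteriori}.

The worst-case complexity of directional derivative-free methods is well understood for one objective. Direct search along the coordinate directions takes $\cO(n\eps^{-2})$ iterations to reach a gradient of norm $\eps$ \cite{Vic}. It takes $\cO(n\eps^{-1})$ and $\cO(n\log\eps^{-1})$ iterations to reach accuracy $\eps$ on convex and strongly convex functions, respectively \cite{DV}. For linesearch methods with extrapolation, the order $\eps^{-2}$ also bounds the total number of iterations with a large gradient \cite{BKLL}. With several objectives, gradient methods that compute a single Pareto critical point keep these three orders in $\eps$ \cite{FVV}; see \cite{Sam} for lower bounds.

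Much less is known for methods that maintain a list of non-dominated points, such as direct multisearch \cite{DMS}, DFMO \cite{DFMO} and DMulti-MADS \cite{BLS}. Cust\'odio, Diouane, Garmanjani and Riccietti \cite{CDGR} used the hypervolume to prove that direct multisearch finds one $\eps$-critical point in $\cO(|L(\eps)|\eps^{-2q})$ iterations, where $|L(\eps)|$ counts linked sequences. They left open whether convexity gives bounds like those of \cite{FVV}. Liuzzi and Lucidi \cite{LL} introduced \strong, which explores every point of the list at every iteration. They bounded by $\cO(n^q\eps^{-2q})$ the number of iterations in which the list contains a point that is not $\eps$-critical. They also studied lighter variants, among them \dmax. The exponent is proportional to $q$ in the bounds for whole lists even when derivatives are available \cite{LMP,CDLL}.

Apart from this exponent, the derivative-free bounds rest on a strong hypothesis. Let
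\[
\mu(x)=-\min_{\|d\|\le1}\max_i\nabla f_i(x)^\top d,\qquad
\mu_D(x)=-\min_{d\in D}\max_i\nabla f_i(x)^\top d
\]
be the criticality measure of \cite{FS} and its restriction to a set $D$ of search directions. Both \cite[Assumption 3.5]{CDGR} and \cite[Assumption 3]{LL} require
\begin{equation}\label{old}
|\mu(x_k)-\mu_{D_k}(x_k)|\le\mathcal C\,\mu_{D_k}(x_k)\qquad\text{for all }k.
\end{equation}
Both papers point out that \eqref{old} may fail. In fact it typically fails where the iterates should end up. If $q=2$ and $\bar x$ is Pareto critical with nonzero gradients, these gradients point in opposite directions. Unless some element of the finite set $D$ is orthogonal to them, $\mu_D$ is negative in a whole neighborhood of $\bar x$. The asymptotic theory avoids \eqref{old} by asking for dense sets of directions \cite{DMS,DFMO,CPS}. Yet coordinate directions performed better than dense ones in the experiments of \cite{SC}.

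\subsection{Our contribution and structure of the paper}

We show that a method which explores the whole list, as \strong\ does, can dispense with \eqref{old} and attain the single-objective exponents. The algorithm \front\ works with any positive spanning set. It uses no weights, reference points or gradient estimates. With the coordinate directions, the results are the following.
\begin{itemize}
\item For convex objectives, the list $X_k$ approximates the \emph{entire} Pareto front with error $\cO(n\log q/k)$ (Theorem \ref{thm:cvx}). The number of iterations counted in \cite{LL} is then $\cO(n\log q\,\eps^{-2})$.
\item For strongly convex objectives, the distance from every Pareto optimal point to $X_k$ decreases linearly, at a rate independent of $q$ (Theorem \ref{thm:scvx}). Together with the previous item, this answers the question of \cite{CDGR} for a method with complete exploration.
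\item For nonconvex objectives, the $\eps$-critical points of $X_k$ carry a fraction at least $1-\eta$ of its hypervolume in all but $\cO(nq^2\log q\,\eta^{-2}\eps^{-2})$ iterations. They dominate the whole list up to a fixed tolerance in all but $\cO(n\eps^{-2})$ iterations, for fixed $q$ (Theorem \ref{thm:ncvx}).
\end{itemize}
As in \cite{LL,LMP,CDLL}, one iteration processes the whole list. The length of the list, and hence the number of function evaluations, remains exponential in $q$. In the nonconvex case our criterion is weaker than asking every point of the list to be $\eps$-critical. For \dmax, we show that the stronger conclusion is false without \eqref{old}.

The mechanism is that a list keeps steps which improve some objectives and worsen others. It therefore performs a descent step for all smooth monotone scalarizations at once, although the algorithm computes none of them. Applied to the usual exponential smoothing of the maximum, this idea would give only the rate $k^{-1/2}$ on convex problems. To obtain $k^{-1}$ we adapt the scalarization to the Jacobian at the target point, and we deform it along the iterations.

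Several ingredients come from earlier work. The use of a Pareto archive to imitate a greedy algorithm is known in evolutionary combinatorial optimization \cite{NW,QYZ}. Exponential smoothing \cite{Nes05} has been used in derivative-free minimax methods \cite{LLS} and as a scalarization \cite{Lin}. The hypervolume is an average of Tchebycheff scalarizations \cite{ZG}. A linear decay of the steps removes a logarithm from last-iterate bounds in \cite{ZaGl}, and it plays the same role in one of our proofs.

Section \ref{sec:not} collects notation and basic estimates. Section \ref{sec:alg} defines \front\ and treats nonconvex problems, and Section \ref{sec:cvx} treats convex ones. Section \ref{sec:max} is about \dmax. Section \ref{sec:conc} summarizes the bounds, and the appendix contains two examples on sharpness.

\section{Notations and preliminary material}\label{sec:not}

The relations $\le$ and $<$ between vectors are componentwise. We write $\one$ for the vector of ones in $\Re^q$, $\|\cdot\|$ for the Euclidean norm, and $J(x)$ for the $q\times n$ Jacobian of $F$. Also $\log^+=\max\{\log,0\}$. A point $x$ \emph{dominates} $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. A \emph{list} is a finite nonempty set of points none of which dominates another. A point is \emph{$\eps$-critical} if $\mu(x)\le\eps$, and \emph{Pareto critical} if $\mu(x)=0$.

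Fix a point $x_0$ of the initial list $X_0$, and let $\Omega$ be the set of points not dominated by $x_0$. The following three assumptions hold throughout. The first two are those of \cite{LL}, and the third is the standard one of single-objective direct search.

\begin{ass}\label{ass:L}
Each $f_i$ is differentiable and $\nabla f_i$ is Lipschitz continuous on $\Re^n$ with constant $L$. Enlarging $L$ if necessary, we take $L\ge2\gamma$, where $\gamma$ is the sufficient decrease parameter of the algorithm.
\end{ass}

\begin{ass}\label{ass:M}
The infimum $f_i^{\min}$ and the supremum $f_i^{\max}$ of $f_i$ on $\Omega$ are finite, and $M>0$ satisfies $f_i^{\max}-f_i^{\min}\le M$ for all $i$.
\end{ass}

\begin{ass}\label{ass:D}
Every set of search directions $D$ consists of at most $r$ unit vectors and has cosine measure at least $\sigma\in(0,1]$. That is, for every $p\in\Re^n$ some $d\in D$ satisfies $p^\top d\le-\sigma\|p\|$.
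\end{ass}

Bounds written with $\cO(\cdot)$ refer to the coordinate directions, for which $r=2n$ and $\sigma=n^{-1/2}$. They treat the other problem constants and the parameters of the algorithm as fixed.

Points outside $\Omega$ have $F\ge F(x_0)$, so $f_i^{\min}$ is the infimum of $f_i$ on $\Re^n$. For $\|d\|\le1$, $\beta\ge0$ and $\lambda$ in the unit simplex, we have the standard inequalities
\begin{gather}
F(x+\beta d)\le F(x)+\beta J(x)d+\tfrac L2\beta^2\one,\qquad \mu(x)\le\|J(x)^\top\lambda\|,\label{taylor}\\
\|\nabla f_i(x)\|^2\le2L(f_i(x)-f_i^{\min})\le2LM\qquad(x\in\Omega).\label{gradbd}
\end{gather}

For a finite set $X$ and $z\in\Re^q$, put
\[
\psi_X(z)=\min_{x\in X}\max_i\,(f_i(x)-z_i),\qquad \psi_\emptyset=+\infty .
\]
We say that a point $y$ \emph{improves $X$ by $\omega$} if $\psi_X(F(y))\ge\omega$. This is the sufficient non-dominance test of \cite{DFMO,LL}: no $x\in X$ satisfies $F(y)>F(x)-\omega\one$. If $\emptyset\ne X\subset\Omega$, no point improves $X$ by more than $M$.

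\begin{definition}[Quality of a list]
For a list $X\subset\Omega$, $\eps>0$ and $\tau>0$, let $X^\eps=\{x\in X:\mu(x)\le\eps\}$ and
\begin{gather*}
\gap(X)=\sup_{w\in\Re^n}\psi_X(F(w)),\qquad \Gamma(X)=\max_{x\in X}\mu(x),\\
\Gamma_\tau(X)=\max_{x\in X}\ \min\{\mu(x'):x'\in X,\ F(x')\le F(x)+\tau\one\}.
\end{gather*}
Given $\kappa>0$ and the reference point $\rho=(f_i^{\max}+\kappa)_{i=1}^q$, the hypervolume of $X$ is
\[
HI(X)=\vol\bigcup_{x\in X}[F(x),\rho].
\]
\end{definition}

Thus $\gap(X)\le\eps$ means that every attainable vector $F(w)$, and in particular every point of the Pareto front, is weakly dominated up to $\eps\one$ by a point of $X$. The measure $\Gamma$ is the one of \cite{LL}. The inequality $\Gamma_\tau(X)\le\eps$ says that discarding the points which are not $\eps$-critical costs at most $\tau$ in each objective.

\begin{lemma}\label{lem:gap}
Every list $X$ satisfies $\Gamma(X)^2\le2L\gap(X)$.
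\end{lemma}
\begin{proof}
Let $x\in X$, let $d$ attain the minimum that defines $\mu(x)$, and put $w=x+\mu(x)d/L$. By \eqref{taylor}, $F(w)\le F(x)-\mu(x)^2\one/(2L)$. Some $x'\in X$ has $F(x')\le F(w)+\gap(X)\one$, and $x'$ does not dominate $x$. Hence $\gap(X)\ge\mu(x)^2/(2L)$.
\end{proof}

\begin{definition}[Scalarization]
A scalarization is a function $u:\Re^q\to\Re$ that is nondecreasing in each variable and satisfies $u(y+\xi\one)=u(y)+\xi$ for all $\xi\in\Re$. We write $u[X]=\min_{x\in X}u(F(x))$.
\end{definition}

For every point $y$, some $x\in X$ has $F(x)\le F(y)+\psi_X(F(y))\one$. Therefore
\begin{equation}\label{basic}
\psi_X(F(y))\ge u[X]-u(F(y))\qquad\text{for every scalarization }u.
\end{equation}
Our scalarizations are built from the convex function
\[
S_t(y)=t\log\Big(\frac1q\sum_{i=1}^qe^{y_i/t}\Big),\qquad t>0.
\]
It is itself a scalarization, and its gradient lies in the unit simplex.

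\begin{lemma}\label{lem:S}
Let $y,h\in\Re^q$ and $\lambda=\nabla S_t(y)$. Then
\begin{enumerate}
\item[(i)] $\max_iy_i-t\log q\le S_t(y)\le\lambda^\top y\le\max_iy_i$;
\item[(ii)] $S_t(y+h)\le S_t(y)+\lambda^\top h+\|h\|_\infty^2/(2t)$;
\item[(iii)] $S_t(y+h)\le S_t(y)+\lambda^\top h+t^{-1}\sum_i\lambda_ih_i^2$ whenever $\|h\|_\infty\le t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The middle inequality in (i) follows from convexity and $S_t(0)=0$, and the others are immediate. The second derivative of $S_t$ along $h$ is $1/t$ times a variance of the entries of $h$, which gives (ii). For (iii), write $S_t(y+h)-S_t(y)=t\log\sum_i\lambda_ie^{h_i/t}$. Then use $e^\xi\le1+\xi+\xi^2$ for $|\xi|\le1$, and $\log(1+\xi)\le\xi$.
\end{proof}

\section{A derivative-free algorithm with independent linesearches}\label{sec:alg}

Algorithm \front\ keeps the complete exploration and the expansion step of \strong, with three changes.
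\begin{enumerate}
\item All the linesearches attached to a point $x$ start from $x$, and they are tested against the list $X_k$ available at the beginning of the iteration. They can thus be run in parallel.
\item The initial step $\nu_k$ is prescribed. It may be very small, because the expansion finds the right scale.
\item A margin $\omega_k$ decides which of the trial points are stored.
\end{enumerate}

\begin{algorithm}[ht]
\caption{\front}
\begin{algorithmic}[1]
\State {\bf data.} a list $X_0$, $\gamma>0$, $\delta\in(0,1)$, sets of directions $\{D_k\}$, positive nonincreasing sequences $\{\nu_k\}$ and $\{\omega_k\}$
\For{$k=0,1,\dots$}
\State set $Y\leftarrow X_k$
\ForAll{$x\in X_k$ and $d\in D_k$}
\State set $\beta\leftarrow\nu_k$
\While{$x+\beta d$ improves $X_k$ by $\gamma\beta^2$}
\State {\bf if} $x+\beta d$ improves $Y$ by $\omega_k$ {\bf then} set $Y\leftarrow Y\cup\{x+\beta d\}$
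\State set $\beta\leftarrow\beta/\delta$
\EndWhile
\EndFor
\State let $X_{k+1}$ be the set of non-dominated points of $Y$
\EndFor
\end{algorithmic}
\end{algorithm}

A choice that requires no knowledge of the problem is
\begin{equation}\label{default}
\nu_k=\frac{\nu_0}{(k+1)^2},\qquad\omega_k=\frac{\omega_0}{(k+1)^2}.
\end{equation}

\subsection{Preliminary results}

For every $x\in X_k$ there is $x'\in X_{k+1}$ with $F(x')\le F(x)$. Hence $\psi_{X_k}(z)$, $u[X_k]$ and $\gap(X_k)$ are nonincreasing in $k$. Moreover, $X_k$ contains a point with $F\le F(x_0)$, and so $X_k\subset\Omega$. We first bound the cost of one iteration.

\begin{proposition}\label{prop:cost}
We have $|X_k|\le|X_0|+(1+4M/\omega_k)^{q-1}$. The number of evaluations of $F$ at iteration $k$ is at most
\[
r|X_k|\Big(2+\frac{\log^+(\sqrt{M/\gamma}/\nu_k)}{\log(1/\delta)}\Big).
\]
\end{proposition}
\begin{proof}
A step that passes the test in line 6 satisfies $\gamma\beta^2\le M$, which gives the second statement. Let $x,x'\in X_k\setminus X_0$ be distinct, and put $y=F(x)-F(x')$. The later of the two points improved a set containing the earlier one by at least $\omega_k$, so $\|y\|_\infty\ge\omega_k$. Since $y$ has entries of both signs, $|y_i-y_q|\ge\omega_k/2$ for some $i<q$. Thus the vectors $(f_i(x)-f_q(x))_{i<q}$, for $x\in X_k\setminus X_0$, are $\omega_k/2$-separated in the maximum norm. They lie in a cube of side $2M$, and the bound follows.
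\end{proof}

The analysis is based on inequalities of the form
\begin{equation}\label{desc}
u(F(x+\beta d))+\gamma\beta^2\le u(F(x))-g\beta+H\beta^2,
\end{equation}
where $u$ is a scalarization, $g\ge0$ and $H>0$. The next result shows that the algorithm takes advantage of any such inequality at the best point of the list, without knowing $u$.

\begin{proposition}\label{prop:explore}
Let $x\in X_k$ satisfy $u(F(x))=u[X_k]$, let $d\in D_k$, and let $\nu_k\le a\le g/(2H)$. Suppose that \eqref{desc} holds for all $\beta\in(0,a]$. Then there are $\beta\in(\delta a,a]$ and $x^+\in X_{k+1}$ such that
\[
F(x^+)\le F(x+\beta d)+\omega_k\one .
\]
In particular, $u[X_{k+1}]\le u[X_k]-\delta ag/2+\omega_k$.
\end{proposition}
\begin{proof}
For $\beta\le a$, \eqref{desc} gives $u(F(x+\beta d))\le u[X_k]-g\beta/2-\gamma\beta^2$. By \eqref{basic}, all these steps pass the test in line 6. The linesearch therefore reaches line 7 with some $\beta\in(\delta a,a]$. Either $x+\beta d$ is added to $Y$, or $Y$ already contains a point with $F<F(x+\beta d)+\omega_k\one$. In both cases $X_{k+1}$ contains a point $x^+$ as claimed. Applying $u$ gives the last statement.
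\end{proof}

Our first instance of \eqref{desc} uses the smoothed Tchebycheff function. For $\tau>0$ and $z\in\Re^q$, put
\[
t=\frac{\tau}{\log q},\qquad H_\tau=L\Big(1+\frac{M\log q}{\tau}\Big),\qquad u_z(y)=S_t(y-z).
\]

\begin{proposition}\label{prop:soft}
Let $X\subset\Omega$ be a list, and let $x\in X$ satisfy $u_z(F(x))=u_z[X]$. Then
\[
\max_i(f_i(x)-z_i)\le\psi_X(z)+\tau .
\]
Moreover, every set of search directions contains a $d$ for which \eqref{desc} holds for all $\beta>0$, with $u=u_z$, $g=\sigma\mu(x)$ and $H=H_\tau$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:S}(i), $\max_i(f_i(x)-z_i)\le u_z[X]+\tau\le\psi_X(z)+\tau$. Let $\lambda=\nabla S_t(F(x)-z)$ and $p=J(x)^\top\lambda$. Choose $d$ with $p^\top d\le-\sigma\|p\|\le-\sigma\mu(x)$. By \eqref{taylor}, \eqref{gradbd} and Lemma \ref{lem:S}(ii),
\[
u_z(F(x+\beta d))\le u_z(F(x))+\beta p^\top d+\beta^2\big(LM/t+L/2\big).
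\]
It remains to use $L/2+\gamma\le L$.
\end{proof}

\subsection{Worst-case complexity of \front}

Fix $\eps,\tau>0$. We say that a vector $z\in\Re^q$ is \emph{unserved} at iteration $k$ if
\[
\psi_{X_k^\eps}(z)>\psi_{X_k}(z)+\tau .
\]
In words, a decision maker with reference vector $z$ loses more than $\tau$ by being restricted to the $\eps$-critical points of the list.

\begin{theorem}\label{thm:ncvx}
Let $k_0$ be an index with $\nu_{k_0}\le\sigma\eps/(2H_\tau)$ and $\omega_{k_0}\le\delta\sigma^2\eps^2/(8H_\tau)$, and put
\[
T=\frac{8MH_\tau}{\delta\sigma^2\eps^2}.
\]
\begin{enumerate}
\item[(i)] Each $z\in\Re^q$ is unserved in at most $T$ iterations $k\ge k_0$.
\item[(ii)] The number of iterations with $\Gamma_{2\tau}(X_k)>\eps$ is at most $k_0+(1+2M/\tau)^{q-1}T$.
\item[(iii)] Let $\eta\in(0,1)$ and $\tau=\eta\kappa/(2q)$. The number of iterations with $HI(X_k^\eps)<(1-\eta)HI(X_k)$ is at most
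\[
k_0+\frac{4T}{\eta}\Big(1+q\log_2\big(1+M/\kappa\big)\Big).
\]
\end{enumerate}
With the choice \eqref{default} and $\eps\le1$, one can take $k_0=\cO(\sqrt{nH_\tau}/\eps)$. The bound in (iii) is then $\cO(nq^2\log q\,\eta^{-2}\eps^{-2})$.
\end{theorem}
\begin{proof}
(i) Suppose that $z$ is unserved at an iteration $k\ge k_0$, and let $x\in X_k$ attain $u_z[X_k]$. The first part of Proposition \ref{prop:soft} forces $\mu(x)>\eps$. By the second part, we can apply Proposition \ref{prop:explore} with $g=\sigma\eps$ and $a=\sigma\eps/(2H_\tau)$. This gives
\begin{equation}\label{drop}
u_z[X_{k+1}]\le u_z[X_k]-\frac{\delta\sigma^2\eps^2}{8H_\tau}.
\end{equation}
The sequence $u_z[X_k]$ is nonincreasing. Its total decrease is at most $M$, because all the lists lie in $\Omega$. So \eqref{drop} holds at most $T$ times.

(ii) Write $\chi_k=\psi_{X_k^\eps}-\psi_{X_k}$. If $\Gamma_{2\tau}(X_k)>\eps$, then $\chi_k(F(x))>2\tau$ for some $x\in X_k$. The function $\chi_k$ is invariant under translations along $\one$. Hence $\chi_k(z)>2\tau$ for some $z$ with $z_q=f_q^{\min}$ and $|z_i-f_i^{\min}|\le M$ for $i<q$.

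Round the first $q-1$ entries of $z$ down to the grids $f_i^{\min}-M+\tau\mathbb Z$. This does not decrease $\psi_{X_k^\eps}$, and it increases $\psi_{X_k}$ by at most $\tau$. So the rounded vector is unserved. It belongs to a fixed set of at most $(1+2M/\tau)^{q-1}$ vectors, and (i) applies to each of them.

(iii) The sets $U_k=\{z\le\rho:\psi_{X_k}(z)\le0\}$ increase with $k$, and
\[
\kappa^q\le\vol U_k=HI(X_k)\le(M+\kappa)^q .
\]
Let $U_k'$ be the image of $U_k$ under the homothety with center $\rho$ and ratio $1-\tau/\kappa$. Since $\rho-F(x)\ge\kappa\one$ for $x\in X_k$, this map sends $[F(x),\rho]$ into $[F(x)+\tau\one,\rho]$. Thus $U_k'\subset U_k$ and $\psi_{X_k}\le-\tau$ on $U_k'$. Also,
\[
\vol U_k'=\big(1-\eta/(2q)\big)^qHI(X_k)\ge(1-\eta/2)HI(X_k).
\]
Every $z\in U_k'$ that is not unserved has $\psi_{X_k^\eps}(z)\le0$, and so it contributes to $HI(X_k^\eps)$. Therefore, at each iteration counted in (iii), the unserved vectors in $U_k$ have volume greater than $\eta HI(X_k)/2$.

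Group the iterations $k\ge k_0$ according to the integer $j\ge0$ such that $2^j\kappa^q\le HI(X_k)<2^{j+1}\kappa^q$. There are at most $1+q\log_2(1+M/\kappa)$ groups. Within group $j$, the union of the sets $U_k$ has volume at most $2^{j+1}\kappa^q$. Integrating (i) over this union shows that the volumes of the unserved parts of these sets add up to at most $2^{j+1}\kappa^qT$. Each counted iteration contributes more than $\eta2^{j-1}\kappa^q$. So the group contains at most $4T/\eta$ counted iterations.
\end{proof}

\begin{remark}
The relevant critical points can be selected from function values, given bounds on $L$ and $M$. Let $\hat X_k$ consist of the points $x\in X_k$ that attain $u_z[X_k]$ for some $z$ at which \eqref{drop} fails. In the variables $e^{-z_i/t}$, this is a linear feasibility problem. The proof above shows that $\hat X_k\subset X_k^\eps$ for every $k\ge k_0$. It also shows that (i) and (iii) remain true with $\hat X_k$ in place of $X_k^\eps$.
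\end{remark}

\begin{corollary}\label{cor:lim}
Suppose that $\nu_k\to0$ and $\omega_k\to0$. Then $\Gamma_\tau(X_k)\to0$ for every $\tau>0$. If moreover $\Omega$ is bounded, then for every accumulation point $\bar x$ of the lists there is a Pareto critical accumulation point $x^*$ of the lists with $F(x^*)\le F(\bar x)$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:ncvx}(ii). For the second, let $x_j\in X_{l_j}$ converge to $\bar x$, with $l_j\to\infty$. Choose $k_j\ge l_j$ with $\Gamma_{1/j}(X_{k_j})\le1/j$. Then $X_{k_j}$ contains a point $y_j$ with $\mu(y_j)\le1/j$ and $F(y_j)\le F(x_j)+\one/j$. Since $\mu$ is continuous \cite{FS}, any accumulation point of $\{y_j\}$ can be taken as $x^*$.
\end{proof}

\section{\front\ on convex problems}\label{sec:cvx}

In this section we add the following hypothesis.

\begin{ass}\label{ass:cvx}
The functions $f_i$ are convex, and $\Omega$ has diameter at most $R$, with $0<R<\infty$.
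\end{ass}

Each $f_i$ has a minimizer in $\Omega$. Indeed, either $x_0$ is one, or the minimum is attained in the bounded set $\{f_i<f_i(x_0)\}\subset\Omega$. Consequently
\begin{equation}\label{cvxbd}
\|\nabla f_i(x)\|\le LR\quad(x\in\Omega),\qquad \gap(X_0)\le LR^2/2 .
\end{equation}
If $w\notin\Omega$, then $\psi_{X_k}(F(w))\le0$. So it suffices to consider $w\in\Omega$ when estimating $\gap(X_k)$.

\subsection{Preliminary results}

The function $S_t$ approximates the maximum within $t\log q$, but its curvature is of order $1/t$. We remove this curvature in the directions that matter by means of an auxiliary variable $v\in\Re^n$, which will move opposite to $x$.

Fix a target $w\in\Omega$ and $t>0$. Put $A=J(w)$ and $\bar s=1/(2L)$. For $0<s\le\bar s$, define
\[
P_s(y,v)=S_t\big(y-F(w)+Av\big)+\frac{\|v\|^2}{2s},\qquad
\varphi_s(y)=\min_{v\in\Re^n}P_s(y,v),\qquad V_X(s)=\varphi_s[X].
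\]
The minimum is attained, and $\varphi_s$ is a scalarization. For a list $X$, the function $V_X$ is nonincreasing in $s$. It is also continuous, being a finite concave function of $1/s$. Taking $v=0$ shows that $V_X(s)\le\psi_X(F(w))$. Finally,
\begin{equation}\label{shift}
P_{s'}(y,v)=P_s(y,v)+\frac{s-s'}{2ss'}\|v\|^2 .
\end{equation}

\begin{proposition}\label{prop:key}
Let $X\subset\Omega$ be a list and $0<s\le\bar s$. Let $x\in X$ and $v\in\Re^n$ satisfy $P_s(F(x),v)=V_X(s)$. Put
\[
\lambda=\nabla S_t(F(x)-F(w)+Av),\qquad p=J(x)^\top\lambda,\qquad\pi=\|p\| .
\]
Then $\pi\le LR$, and
\begin{equation}\label{back}
\psi_X(F(w))\le V_X(s)+t\log q+sL^2R^2 .
\end{equation}
If $V_X(s)\ge0$, the following statements hold as well.
\begin{enumerate}
\item[(i)] $V_X(s)\le R\pi$ and $\|v\|\le(1+\sqrt2)\,s\sqrt{LR\pi}$.
\item[(ii)] If $d$ is a unit vector with $p^\top d\le-\sigma\pi$, and $0<\beta\le\sigma t/(4LR)$, then
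\[
P_s(F(x+\beta d),v-\beta d)+\gamma\beta^2\le V_X(s)-\frac{\sigma\pi}2\beta+\frac{\beta^2}s .
\]
In particular, \eqref{desc} holds for these $\beta$ with $u=\varphi_s$, $g=\sigma\pi/2$ and $H=1/s$.
\end{enumerate}
\end{proposition}
\begin{proof}
Optimality of $v$ gives $v=-sA^\top\lambda$. By \eqref{cvxbd}, $\pi\le LR$ and $\|Av\|_\infty\le sL^2R^2$. Lemma \ref{lem:S}(i) then yields \eqref{back}. The same lemma gives
\[
V_X(s)\le\lambda^\top(F(x)-F(w))+\lambda^\top Av+\frac{\|v\|^2}{2s}\le\lambda^\top(F(x)-F(w)),
\]
because $\lambda^\top Av=-\|v\|^2/s$.

Let $b_i=\nabla f_i(x)-\nabla f_i(w)$ and $E=\sum_i\lambda_i\|b_i\|^2$. A convex function with $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nes04}
\[
f_i(x)-f_i(w)+\frac{\|b_i\|^2}{2L}\le\nabla f_i(x)^\top(x-w).
\]
Averaging with the weights $\lambda_i$, we obtain
\begin{equation}\label{coco}
V_X(s)+\frac E{2L}\le R\pi .
\end{equation}
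Assume now that $V_X(s)\ge0$, so that $E\le2LR\pi$. We have $\|A^\top\lambda\|\le\pi+\sqrt E$ and $\pi\le\sqrt{LR\pi}$. Together with \eqref{coco}, this proves (i).

For (ii), put $y=F(x)-F(w)+Av$ and $h_i=\beta b_i^\top d$. By \eqref{taylor},
\[
F(x+\beta d)-F(w)+A(v-\beta d)\le y+h+\tfrac L2\beta^2\one .
\]
Since $|h_i|\le\beta LR\le t$, Lemma \ref{lem:S}(iii) bounds the value of $S_t$ at the left-hand side by
\[
S_t(y)+\beta(p-A^\top\lambda)^\top d+\frac{\beta^2E}t+\frac L2\beta^2 .
\]
On the other hand,
\[
\frac{\|v-\beta d\|^2}{2s}=\frac{\|v\|^2}{2s}+\beta(A^\top\lambda)^\top d+\frac{\beta^2}{2s}.
\]
When we add these two expressions, the terms containing $A^\top\lambda$ cancel. The claim follows from $\beta E/t\le\sigma\pi/2$ and $L/2+\gamma\le L\le1/(2s)$.
\end{proof}

The curvature constant in (ii) is $1/s$, however small $t$ is. For $s=\bar s$ we can thus expect the single-objective rate. However, \eqref{back} is useful only for small $s$. The next proposition first reduces $V(\bar s)$. It then drives $s$ towards zero, paying for the change with further descent steps.

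\begin{proposition}\label{prop:stage}
Let $k\ge0$ and $N\ge1$ be integers such that $\nu_k\le R/N^2$. Then
\[
\gap(X_{k+2N})\le e^{-16}\gap(X_k)+256\,(131+\log q)\frac{LR^2}{\delta\sigma^2N}+2N\omega_k .
\]
\end{proposition}
\begin{proof}
Fix $w\in\Omega$, and choose
\[
t=\frac{256LR^2}{\delta\sigma^2N},\qquad\alpha=\frac{\sigma t}{4LR}=\frac{64R}{\delta\sigma N}.
\]
At all iterations $l\ge k$ we have $\nu_l\le\alpha/N$ and $\omega_l\le\omega_k$.

\smallskip\noindent\emph{Step 1: $N$ iterations with $s=\bar s$.}
Write $V_l=V_{X_l}(\bar s)$, and suppose that $V_l\ge2t$. By Proposition \ref{prop:key}, inequality \eqref{desc} holds for some $d\in D_l$ and all $\beta\le\alpha$, with
\[
H=2L,\qquad g=\frac{\sigma\pi}{2}\ge\frac{\sigma V_l}{2R}\ge4L\alpha .
\]
We can therefore apply Proposition \ref{prop:explore} with $a=\alpha$, and we get
\[
V_{l+1}\le\Big(1-\frac{\delta\sigma\alpha}{4R}\Big)V_l+\omega_k\le e^{-16/N}V_l+\omega_k .
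\]
The sequence $V_l$ is nonincreasing, and $V_k\le\gap(X_k)$. Whether or not it falls below $2t$, it follows that
\[
V_{k+N}\le B:=e^{-16}\gap(X_k)+2t+N\omega_k .
\]

\smallskip\noindent\emph{Step 2: $N-1$ iterations with decreasing $s$.}
For $j=1,\dots,N$, put
\[
Z_j=X_{k+2N-j},\qquad s_j=\bar s\,\frac{j^2}{N^2},\qquad a_j=\alpha\frac jN,\qquad
B_j=B+(N-j)\Big(\frac{128t}N+\omega_k\Big).
\]
We prove by downward induction that $V_{Z_j}(s_j)\le B_j$. The case $j=N$ is Step 1. Assume the inequality for some $j\ge2$, and write $s'=s_{j-1}$.

If $V_{Z_j}(s')\le B_j$, then $V_{Z_{j-1}}(s')\le B_j\le B_{j-1}$, and we are done. Otherwise, by continuity, there is $s\in(s',s_j]$ with $V_{Z_j}(s)=B_j>0$. Let $x,v,p,\pi$ be as in Proposition \ref{prop:key} for $Z_j$ and this $s$. Note that $s/s'\le4$ and $s-s'\le j/(LN^2)$. Hence \eqref{shift} gives, for every $y$,
\begin{equation}\label{price}
P_{s'}(y,v')\le P_s(y,v')+\frac{16R\pi j}{N^2}\qquad\text{whenever }\|v'\|^2\le8s^2LR\pi .
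\end{equation}
We distinguish two cases.
\begin{itemize}
\item[(a)] $a_j\le\sigma\pi s/4$. Choose a search direction $d$ of the current iteration with $p^\top d\le-\sigma\pi$. By Proposition \ref{prop:key}(ii), we can apply Proposition \ref{prop:explore} with $u=\varphi_s$, $g=\sigma\pi/2$, $H=1/s$ and $a=a_j$. It provides $\beta\in(\delta a_j,a_j]$ and $x^+\in Z_{j-1}$. The vector $v'=v-\beta d$ satisfies
\[
\|v'\|\le\big(1+\sqrt2+\tfrac14\big)s\sqrt{LR\pi}\le s\sqrt{8LR\pi}.
\]
Using \eqref{price}, Proposition \ref{prop:key}(ii) and $\beta/s\le\sigma\pi/4$, we find
\[
V_{Z_{j-1}}(s')\le P_{s'}(F(x^+),v')\le B_j-\frac{\delta\sigma\pi a_j}4+\omega_k+\frac{16R\pi j}{N^2}=B_j+\omega_k .
\]
\item[(b)] $a_j>\sigma\pi s/4$. Since $s\ge s_j/4$, we have $\pi\le32L\alpha N/(\sigma j)$. Applying \eqref{price} with $v'=v$, we obtain
\[
V_{Z_{j-1}}(s')\le V_{Z_j}(s')\le P_{s'}(F(x),v)\le B_j+\frac{512LR\alpha}{\sigma N}=B_j+\frac{128t}N .
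\]
\end{itemize}
In both cases $V_{Z_{j-1}}(s_{j-1})\le B_{j-1}$, which completes the induction.

\smallskip\noindent\emph{Step 3: conclusion.}
We have $s_1L^2R^2=LR^2/(2N^2)\le t$. So \eqref{back} gives
\[
\psi_{X_{k+2N}}(F(w))\le\psi_{Z_1}(F(w))\le B_1+t\log q+t\le e^{-16}\gap(X_k)+(131+\log q)t+2N\omega_k .
\]
The right-hand side does not depend on $w$, and the result follows.
\end{proof}

\subsection{Worst-case complexity in the convex case}

\begin{theorem}\label{thm:cvx}
Let Assumption \ref{ass:cvx} hold, with $R$ chosen so that $R\ge\nu_0$. Suppose that $\nu_k\le\nu_0/(k+1)^2$ and $\omega_k\le\omega_0/(k+1)^2$, and put
\[
C=256\,(131+\log q)\frac{LR^2}{\delta\sigma^2}+\omega_0 .
\]
Then, for all $k\ge1$,
\[
\gap(X_k)\le\frac{16C}k,\qquad\Gamma(X_k)\le\sqrt{\frac{32LC}k}.
\]
In particular, the whole Pareto front is approximated within $\eps$ after $\cO(n\log q\,\eps^{-1})$ iterations. The number of iterations with $\Gamma(X_k)>\eps$ is $\cO(n\log q\,\eps^{-2})$.
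\end{theorem}
\begin{proof}
Proposition \ref{prop:stage} with $k=2N$ gives
\[
\gap(X_{4N})\le e^{-16}\gap(X_{2N})+C/N .
\]
We claim that $\gap(X_{2^j})\le8C/2^j$ for all $j\ge0$. For $j=0,1$ this follows from \eqref{cvxbd}. If it holds for some $j\ge1$, the choice $2N=2^j$ yields
\[
\gap(X_{2^{j+1}})\le(8e^{-16}+2)\,C/2^j\le4C/2^j .
\]
Since $\gap(X_k)$ is nonincreasing, the first bound follows. The second one follows from Lemma \ref{lem:gap}.
\end{proof}

Under strong convexity, weighted sums are enough.

\begin{theorem}\label{thm:scvx}
Let each $f_i$ be strongly convex with modulus $m>0$. Suppose that $\nu_k\le\nu_0\zeta^k$ and $\omega_k\le\omega_0\zeta^k$, where
\[
1-\frac{\delta\sigma^2m}{2L}\le\zeta<1 .
\]
Then every Pareto optimal point $w$ satisfies
\[
\min_{x\in X_k}\|x-w\|^2\le\frac2m\Big(M+\frac{k(\omega_0+L\nu_0^2)}\zeta\Big)\zeta^k .
\]
\end{theorem}
\begin{proof}
By convexity, $w$ minimizes $\phi=\lambda^\top F$ for some $\lambda$ in the unit simplex. Let $u(y)=\lambda^\top y$ and $W_k=u[X_k]-\phi(w)$, so that $0\le W_k\le M$. At a point $x\in X_k$ attaining $u[X_k]$, strong convexity gives
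\[
\|\nabla\phi(x)\|^2\ge2mW_k,\qquad\|x-w\|^2\le2W_k/m .
\]
Hence \eqref{desc} holds for some $d\in D_k$ and all $\beta>0$, with $g=\sigma\sqrt{2mW_k}$ and $H=L$. We show that
\[
W_{k+1}\le W_k-\frac{\delta g^2}{4L}+\omega_k+L\nu_k^2 .
\]
If $g\ge2L\nu_k$, this follows from Proposition \ref{prop:explore} with $a=g/(2L)$. Otherwise, it follows from $W_{k+1}\le W_k$ and $\delta g^2/(4L)\le L\nu_k^2$. Thus $W_{k+1}\le\zeta W_k+(\omega_0+L\nu_0^2)\zeta^k$, and induction concludes the proof.
\end{proof}

Proposition \ref{prop:cost} converts the iteration bounds into evaluation bounds.

\begin{corollary}\label{cor:nf}
Let $q$ and $|X_0|$ be fixed, and let $\eps,\tau\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Without convexity, take $\nu_k$ and $\omega_k$ constant and equal to the thresholds in Theorem \ref{thm:ncvx}. Then \front\ produces a list with $\Gamma_{2\tau}\le\eps$ within
\[
\cO\big(n^{q+1}\tau^{1-2q}\eps^{-2q}\log(n/(\tau\eps))\big)
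\]
evaluations.
\item[(ii)] Under Assumption \ref{ass:cvx} and with the choice \eqref{default}, it produces a list with $\gap\le\eps$ within $\cO\big(n^{2q}\eps^{1-2q}\log(n/\eps)\big)$ evaluations.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i) there are $\cO(n\tau^{-q}\eps^{-2})$ iterations, and the lists have $\cO((n\tau^{-1}\eps^{-2})^{q-1})$ points. In (ii) there are $k=\cO(n/\eps)$ iterations, and the lists have $\cO(k^{2q-2})$ points. Each point of a list costs $\cO(n)$ linesearches of logarithmic length.
\end{proof}

\section{\dmax\ with a positive spanning set}\label{sec:max}

We now apply the same estimates to an existing method. Algorithm \dmax\ \cite{LL} has parameters $\gamma,\delta,\theta,c\in(0,1)$ and uses a fixed set $D=\{d^1,\dots,d^r\}$. It stores pairs $(x,\tilde\alpha)$, where $\tilde\alpha\in\Re^r$ has positive entries. We call $\max_i\tilde\alpha^i$ the \emph{size} of the pair, and we denote by $X_k$ the list of stored points.

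Iteration $k$ selects a pair of largest size $\bar\Delta_k$ and explores the directions in turn. Each search starts from the last point accepted in the iteration, or from $x$ if there is none. The first step along $d^i$ is $\max\{\tilde\alpha^i,c\bar\Delta_k\}$. A trial point with step $\beta$ is accepted if it improves by $\gamma\beta^2$ the set formed by $X_k$ and the points already accepted. In that case the step is divided by $\delta$ and the search continues.

Let $\alpha^i$ be the last step accepted along $d^i$, or the first step if none was accepted. If no point is accepted, the iteration \emph{fails} and $\tilde\alpha$ is replaced by $\theta(\alpha^i)_i$. Otherwise, the accepted points are stored with the vector $(\alpha^i)_i$, and dominated points are removed. We adopt the convention that old points are not stored a second time. This matters only for counting iterations.

As before, $X_k\subset\Omega$ and $\psi_{X_k}$ is nonincreasing. The relevant property of the method is a continuous analogue of the Pareto local optimum sets of \cite{PSS}.

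\begin{definition}
A list $X$ is \emph{$\alpha$-stable} if, for every $x\in X$ and $d\in D$, there is $\beta\in(0,\alpha]$ such that $x+\beta d$ does not improve $X$ by $\gamma\beta^2$.
\end{definition}

\begin{proposition}\label{prop:max}
Let $a>0$ be smaller than all the initial sizes, and put
\[
\hat\Delta=\max\{\bar\Delta_0,\sqrt{M/\gamma}\},\qquad
Q=\Big(1+\frac M{\gamma c^2a^2}\Big)^q,\qquad
\ell=\Big\lceil\frac{\log(\hat\Delta/a)}{\log(1/\theta)}\Big\rceil .
\]
The first iteration $k_a$ with $\bar\Delta_{k_a}\le a$ satisfies $k_a\le Q+(Q+|X_0|)\ell$. The preceding iterations use at most $Q+rk_a$ evaluations, and $X_{k_a}$ is $(a/\theta)$-stable.
\end{proposition}
\begin{proof}
As long as $\bar\Delta_k>a$, all trial steps exceed $ca$. The accepted points lie in $\Omega$, and their values are $\gamma c^2a^2$-separated in the maximum norm. So there are at most $Q$ of them. All sizes are at most $\hat\Delta$, and a failure multiplies the size of the selected pair by $\theta$. Hence each stored point fails at most $\ell$ times before $k_a$. Each iteration rejects exactly $r$ trial points, which gives the two counts.

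Before $k_a$, points are stored with sizes greater than $a$. So each pair present at iteration $k_a$ results from a failure at an iteration $k<k_a$ with $\theta\bar\Delta_k\le a$. In that iteration every direction was tried from the point itself, with a step at most $a/\theta$, and was rejected. Since $\psi_{X_{k_a}}\le\psi_{X_k}$, the list $X_{k_a}$ is $(a/\theta)$-stable.
\end{proof}

\begin{theorem}\label{thm:stable}
Let $X\subset\Omega$ be an $\alpha$-stable list.
\begin{enumerate}
\item[(i)] For every $\tau>0$,
\[
\Gamma_\tau(X)\le\frac{L\alpha}\sigma\Big(1+\frac{M\log q}\tau\Big).
\]
\item[(ii)] Under Assumption \ref{ass:cvx},
\[
\gap(X)\le\frac{4LR\alpha}\sigma\Big(2+\log q+2\big\lceil\log_2^+(R/\alpha)\big\rceil\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that \eqref{desc} holds for all $\beta\le\alpha$, with $d\in D$ and with $x\in X$ attaining $u[X]$. For the step $\beta$ provided by stability, \eqref{basic} gives $u[X]\le u(F(x+\beta d))+\gamma\beta^2$. Therefore
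\begin{equation}\label{gH}
g\le H\alpha .
\end{equation}

(i) Given $\bar x\in X$, apply Proposition \ref{prop:soft} with $z=F(\bar x)$. It yields $x\in X$ with $F(x)\le F(\bar x)+\tau\one$. By \eqref{gH}, $\sigma\mu(x)\le H_\tau\alpha$.

(ii) Fix $w\in\Omega$, put $t=4LR\alpha/\sigma$, and write $V=V_X$. Proposition \ref{prop:key}(ii) and \eqref{gH} show that $\pi\le2\alpha/(\sigma s)$ whenever $V(s)\ge0$. By Proposition \ref{prop:key}(i), it follows that $V(\bar s)\le t$. Together with \eqref{shift}, the same result gives
\[
V(s/2)\le V(s)+\frac{\|v\|^2}{2s}\le V(s)+3sLR\pi\le V(s)+2t\qquad\text{whenever }V(s)\ge0 .
\]
We claim that $V(2^{-j}\bar s)\le(1+2j)t$ for all $j\ge0$. Assume this for $j$. If $V(2^{-j-1}\bar s)\le(1+2j)t$, the claim for $j+1$ is immediate. Otherwise, some $s\in(2^{-j-1}\bar s,2^{-j}\bar s]$ has $V(s)=(1+2j)t$. Then $V(2^{-j-1}\bar s)\le V(s/2)\le(3+2j)t$.

Finally, take $j=\lceil\log_2^+(R/\alpha)\rceil$. Then $2^{-j}\bar sL^2R^2\le t$, and \eqref{back} gives the result.
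\end{proof}

For fixed $q$, \dmax\ thus reaches $\Gamma_\tau(X_k)\le\eps$ within $\cO(n^{q+1}(\tau\eps)^{-2q}\log(n/(\tau\eps)))$ evaluations, without \eqref{old}. Theorem \ref{thm:stable} also applies to \strong\ with fixed directions, whose list is $\bar\Delta_k$-stable at every unsuccessful iteration.

Both parts of the theorem are essentially sharp in $\alpha$. For (i), see Example \ref{ex:trade}. For (ii), take $F(x)=(x^2,(x-1)^2)$ on $\Re$, with $1/\alpha$ an integer. The list $\alpha\mathbb Z\cap[0,1]$ is $\alpha$-stable, and its gap is of order $\alpha$.

\section{Conclusions}\label{sec:conc}

Table \ref{tab} compares our iteration bounds with the bound of \cite{LL}. In the first three rows, the entry bounds the total number of iterations at which the criterion fails. In the other rows, the criterion holds from that iteration on.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
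\begin{tabular}{l|l|l|c|l}\hline
Algorithm & Objectives & Criterion & Needs \eqref{old} & Iterations\\\hline
\strong\ \cite{LL} & nonconvex & $\Gamma\le\eps$ & yes & $\cO(n^q\eps^{-2q})$\\
\front & nonconvex & $HI(X^\eps)\ge(1-\eta)HI(X)$ & no & $\cO(nq^2\log q\,\eta^{-2}\eps^{-2})$\\
\front & nonconvex & $\Gamma_\tau\le\eps$ ($q$ fixed) & no & $\cO(n\tau^{-q}\eps^{-2})$\\
\front & convex & $\Gamma\le\eps$ & no & $\cO(n\log q\,\eps^{-2})$\\
\front & convex & $\gap\le\eps$ & no & $\cO(n\log q\,\eps^{-1})$\\
\front & strongly convex & Pareto set within $\eps$ of $X$ & no & $\cO(n\log(n/\eps))$\\\hline
\end{tabular}
\caption{Iteration bounds, with coordinate directions for \front. The last row uses the smallest $\zeta$ allowed in Theorem \ref{thm:scvx}.}\label{tab}
\end{table}

For a method with complete exploration, then, the exponent of $\eps$ in the iteration bounds need not depend on the number of objectives, and no common descent direction has to be sampled. We have not tried to optimize the numerical constants. Nor do we claim that the evaluation bounds are optimal among all derivative-free methods. We do not know whether the factor $\log q$ in Theorem \ref{thm:cvx} is necessary, or whether \strong\ itself attains the rate $1/k$.

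\appendix
\section{Appendix: Two examples}

In both examples $n=q=2$, the directions are the coordinate ones, and $F=(h+\xi,h-\xi)$ for two functions $\xi,h:\Re^2\to\Re$. Thus
\[
F(x')\le F(x)+\omega\one\quad\Longleftrightarrow\quad h(x')+|\xi(x')-\xi(x)|\le h(x)+\omega .
\]
We prescribe $\xi$ and $h$ on well-separated regions and extend them by smooth cutoffs. The constants $L$ and $M$ are then bounded by absolute constants.

\begin{example}[The trade-off in Theorem \ref{thm:stable}(i) is sharp]\label{ex:trade}
Let $0<\alpha\le\eps\le1/4$ and $N=\lfloor1/(4\eps)\rfloor$. Let $X$ consist of the points $x^j=(3j,0)$, for $|j|\le N$. For $|j|<N$ and $\|v\|\le1$, put
\[
\xi(x^j+v)=j\alpha+v_1+v_2,\qquad
h(x^j+v)=-\eps\alpha j^2-2\eps j(v_1+v_2)+\eps(v_1-v_2).
\]
On the unit discs around $x^{\pm N}$, let $\xi=\pm N\alpha$ and $h=-\eps\alpha N^2$ be constant.

Between two points of $X$, the difference in $h$ is at most half the difference in $\xi$, so $X$ is a list. For $|j|<N$, a coordinate step of length $\alpha$ from $x^j$ gives $\xi=(j\pm1)\alpha$ and $h\ge-\eps\alpha(j\pm1)^2$. The resulting point is weakly dominated by $x^{j\pm1}$. Steps of length $\alpha$ from $x^{\pm N}$ leave $F$ unchanged. Hence $X$ is $\alpha$-stable.

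The direction $(-1,1)/\sqrt2$ shows that $\mu(x^j)\ge\sqrt2\,\eps$ for $|j|<N$. Moreover, $F(x^0)=0$, while
\[
\max_if_i(x^{\pm N})=N\alpha(1-\eps N)\ge\frac{3\alpha}{32\eps}.
\]
Therefore $\Gamma_\tau(X)>\eps$ for every $\tau<3\alpha/(32\eps)$.
\end{example}

\begin{example}[\dmax\ can keep a noncritical point forever]
On the unit disc, let $\xi=x_1+x_2$ and $h=(x_1-x_2)/4$, so that $\mu(0)\ge\sqrt2/4$. For $|x_2|\ge2$, let
\[
\xi=\tfrac18\sin x_1,\qquad h=-\tfrac12\operatorname{sign}(x_2)\,\xi .
\]
Run \dmax\ with $\theta=1/2$ from three pairs. The first is the origin, with all steps equal to $1/128$. The other two are $\pm(\pi/6,W)$, with all steps equal to $1/64$, where $W>2+\hat\Delta$. We show that every exploration of the origin fails and that the origin is never removed. It follows that $\Gamma(X_k)\ge\sqrt2/4$ for all $k$.

Suppose that all the explorations of the origin so far have failed. Vertical steps from the lines $x_2=\pm W$ leave $F$ unchanged and are rejected. So all the other stored points lie on these lines, and every stored point satisfies $h\ge-|\xi|/2$. Consequently, points with $h=-|\xi|/2$, such as the three initial ones, are never dominated.

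Let the origin be selected with size $\beta\le1/128$, and let $X$ be the list at the first iteration with $\bar\Delta_k\le\beta$. Among the points of $X$ on the upper line with $\xi\ge\beta$, take one with the least value $\xi_*$ of $\xi$. Then $\xi_*\le1/16$. As in Proposition \ref{prop:max}, this point has failed with steps at most $2\beta$. One of its rejected horizontal steps, of length $\beta'\le2\beta$, led to values
\[
\xi'\in[\xi_*-\beta'/8,\ \xi_*-\beta'/16],\qquad h'=-\xi'/2 .
\]
Hence some point of $X$ has values $(\xi'',h'')$ with $h''+|\xi''-\xi'|\le h'+\gamma\beta'^2$. Since $h''\ge-|\xi''|/2$, we get $|\xi''-\xi'|\le2\gamma\beta'^2\le\beta'/32$. Thus $\xi_*-\beta/2<\xi''<\xi_*$ and $h''<0$, so this point lies on the upper line. Minimality of $\xi_*$ gives $\xi''<\beta$, and therefore $\xi_*<3\beta/2$.

It follows that the point with values $(\xi_*,-\xi_*/2)$ weakly dominates every point with $\xi=\beta$ and $h\ge-\beta/4$. The same argument on the lower line covers $\xi=-\beta$. The four trial points around the origin have $\xi=\pm\beta$ and $|h|=\beta/4$, so all of them are rejected.
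\end{example}

\end{document}
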